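# Optimal Task Sizes for Tiered Gradient Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tiered gradient code starts $n_1$ servers, starts $n_2-n_1$ more once $c$ of them have answered, and recovers the gradient after $k$ answers in total. Sasi, Lalitha, Aggarwal and Rajan introduced these codes. For $n_1>2(k-1)$, their task size approaches the whole data set as $n_2$ grows. We prove that for $n_1\ge 2(k-1)$ the optimal task size is exactly $(n_1-k+1)/n_1$, for every $n_2$ and $c$, and we give an explicit optimal code. For $n_1<2(k-1)$ we prove a new lower bound and match it within $2n_1^{-1/3}$ when $c=1$. We also show that $(n_1-k+1)/n_1$ is the exact optimum for almost all pairs $(k,c)$ as $n_1$ grows. Finally, we correct one case of the earlier theorem.

## I. Introduction

In distributed gradient descent, a few slow servers can hold up an entire iteration. Gradient codes [2] replicate the data so that any $k$ of $n_2$ servers determine the gradient. The price is that each server processes a fraction $(n_2-k+1)/n_2$ of the data. Sasi et al. [1] reduced this fraction by launching the servers in two tiers. The tasks of the second tier are chosen after $c$ of the $n_1$ first-tier servers have finished.

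The first tier must be a gradient code on its own, so the task size is at least $(n_1-k+1)/n_1$. For $n_1>2(k-1)$, the codes of [1] reach this bound only for small second tiers. In this paper, we show that it can be reached with a second tier of any size. As an example, take $n_1=5$, $n_2=12$, $k=3$ and $c=1$. An ordinary gradient code has task size $5/6$, and the code of [1] has $7/9$. Ours has $3/5$, which is optimal and stays the same when more servers are added. In our code, every first-tier message has a companion of equal cost, and the two together give the gradient. All late servers compute the companion of a message that has already arrived.

The main contribution is Theorem 1. It determines the optimal task size exactly for $n_1\ge2(k-1)$, and exactly or asymptotically in several ranges with $n_1<2(k-1)$.

**Notation:** We assume $1\le c<k\le n_1<n_2$ and write
$$n=n_1,\qquad m=n_2-n_1,\qquad w=n_1-k+1,\qquad \theta=w/n .$$
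Thus $n_1\ge 2(k-1)$ is equivalent to $\theta\ge 1/2$. We put $[z]=\{1,\dots,z\}$ and $z^+=\max\{z,0\}$. The all-ones row vector is $\mathbf 1$. Matrices are real unless stated otherwise.

## II. Related Work

Tandon et al. [2] introduced gradient codes and found the optimal task size for one tier. Constructions based on polynomial evaluation appear in [3]–[5]. Adaptive, nested and sequential gradient codes [6]–[8] also react to the observed stragglers, but in models different from the tiered one. To our knowledge, Theorem 1 of [1] is the best earlier result on tiered task sizes. We refer to its arXiv version throughout.

Our proofs use several earlier ideas. Letting the second tier complete a first-tier message is the idea of Construction 1 of [1], where the data is cut into two halves. Our lower bound extends the counting arguments of [2] and [1, Lemma 3]. Gradient codes with $0/1$ coefficients are studied in [9], [10], where the tasks are in general of unequal size. We need equal sizes, and obtain them by a Gilbert–Varshamov argument together with an inequality of Dumer and Kapralova [11], [12]. The passage from matchings to nonzero determinants is classical [13], and was used for sparse MDS codes in [14].

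## III. Review of Gradient Codes

The data is split into $Q$ equal partitions with partial gradients $g_1,\dots,g_Q$. A server with row vector $\mathbf f\in\mathbb R^Q$ sends $\sum_x \mathbf f(x)g_x$. It *holds* partition $x$ if $\mathbf f(x)\ne0$. An $(N,k)$ gradient code is a matrix with $N$ rows such that the span of any $k$ rows contains $\mathbf 1$.

We recall the cyclic code of [2] in polynomial form (see [3]–[5]). If $I$ is a set of $r+1$ integers and $P$ is monic of degree $r$, Lagrange interpolation gives
$$\sum_{i\in I}\gamma_iP(i)=1,\qquad\text{where }\ \gamma_i=\prod_{j\in I\setminus\{i\}}\frac1{i-j},\quad |\gamma_i|\le1. \tag{1}$$
For $0\le r\le N$ and $j\in[N]$, let $P_j$ be the monic polynomial whose roots are the $r$ cyclically consecutive elements of $[N]$ starting at $j$. Each $i\in[N]$ is a root of exactly $r$ of these polynomials. For $r<N$, (1) shows that the matrix $(P_j(i))_{i,j}$ is an $(N,r+1)$ gradient code with $N-r$ nonzero entries per row.

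## IV. Tiered Gradient Code Framework

### A. Span Condition

We use the linear model of [1]. An $(n_1,n_2,k,c)$ tiered gradient code consists of a matrix $F\in\mathbb R^{n\times Q}$, with rows $\mathbf f_i$, and a matrix $B_M\in\mathbb R^{m\times Q}$ for each $c$-subset $M\subseteq[n]$. The matrix $F$ describes the first tier. The matrix $B_M$ describes the second tier when the servers in $M$ finish first.

Given $M$, call a set of $k$ servers *admissible* if it contains $M$. An admissible set omits exactly $w+m-1$ servers. The *span condition* requires that the rows of every admissible set have $\mathbf 1$ in their span.

The *load* (task size, or computation per server) is the largest fraction of nonzero entries in a row of $F$ or of any $B_M$. Let $L^*$ be the infimum of the load over all codes and all $Q$. A code for $c$ also serves any larger $c$, by ignoring some members of $M$. Hence $L^*$ is nonincreasing in $c$.

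### B. Lower Bound

For $0\le y\le 1$, define
$$\pi_c(y)=\prod_{j=0}^{c-1}\Big(1-\frac{ny}{n-j}\Big)^+,\qquad \phi(y)=\pi_c(y)\,(w+m-ny)^+,$$
and let
$$\lambda=\min\{y\in[\theta,1]:\ my\ge\phi(y)\}. \tag{2}$$
The minimum exists because $\phi$ is continuous and $\phi(1)=0$. Note that $\pi_c(\rho/n)$ is the probability that a $c$-subset and a $\rho$-subset of $[n]$ are disjoint, when one is fixed and the other is uniformly random.

**Lemma 1.** For all parameters, $L^*\ge\lambda\ge\theta$.

*Proof.* Take a code of load $L$, and let $\rho_x$ be the number of first-tier servers holding partition $x$. The average of $\rho_x/n$ over $x$ is at most $L$. Any $k$ first-tier servers are admissible for some $M$, so $\rho_x\ge w$ and $L\ge\theta$.

Suppose no server of $M$ holds $x$. Then at least $w+m$ servers hold $x$, since otherwise some admissible set avoids all of them. At least $(w+m-\rho_x)^+$ of these are in the second tier. Counting the nonzero entries of $B_M$ and averaging over $M$ gives
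$$mL\ge\frac1Q\sum_x\phi(\rho_x/n).$$
The function $\phi$ is a product of nonnegative, nonincreasing, convex functions, so it has the same three properties. Jensen's inequality gives $mL\ge\phi(L)$. Hence $L\ge\lambda$. ∎

## V. Optimal Tiered Gradient Coding

**Theorem 1.** The optimal computation per server of an $(n_1,n_2,k,c)$ tiered gradient code satisfies the following, with $\theta=(n_1-k+1)/n_1$ and $\lambda$ as in (2).

1. For $n_1\ge2(k-1)$ and all $n_2$ and $c$, we have $L^*=\theta$. This load is attained with $Q=n_1$ partitions.

2. For $n_1<2(k-1)$ and $c=1$,
$$\lambda\le L^*\le\min\{\tfrac12,\ \lambda+2n_1^{-1/3}\}.$$
In this case $\theta<\lambda<\frac12$ and
$$\lambda=\frac{2n_2-k+1-\sqrt{(2n_2-k+1)^2-4n_1(n_2-k+1)}}{2n_1}.$$
If $1/\lambda$ is an integer dividing $n_1$, then $L^*=\lambda$.

3. For $c=1$, $n_1=k\ge3$ and $n_2=k+1$, we have $L^*=2/(k+1)$.

4. For $n_1<2(k-1)$, we have $L^*=\theta$ whenever
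$$n_1\ge\frac{400\ln n_1}{\theta^4}\quad\text{and}\quad c\ge\min\Big\{\frac{32\ln(en_2/k)}{\theta^2},\ \frac{200\ln n_1}{\theta^4}\Big\}.$$

5. For $n_1<2(k-1)$, any $c$, and $n_2-k+1\le n_1\lambda(2-\lambda)$, we have $L^*=\lambda+o(1)$ as $n_1\to\infty$, uniformly in the other parameters.

Line 1 replaces lines 3, 4, 6 and 7 of [1, Theorem 1] by the exact optimum. The loads in those lines have the form $1-(k-1)/(n_2-G)$, with $G\le n_2/k+O(1)$ for fixed $n_1,k,c$. They therefore tend to $1$ as $n_2\to\infty$.

Lines 2, 4 and 5 improve on the load $1/2$ in lines 2 and 5 of [1, Theorem 1]. The upper bound of line 2 remains valid for larger $c$, by monotonicity. Line 2 also shows that the threshold $2(k-1)$ in line 1 is sharp for $c=1$. Line 3 corrects line 1 of [1, Theorem 1].

We prove lines 1–3 in Sections V-A to V-C, and lines 4 and 5 in Section VI. We use the following standard bounds [15], [16, Sec. 2.1]. Let $X$ be binomial or hypergeometric, with $N$ draws and mean $\nu$. For $\delta>0$,
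$$\Pr(X\ge\nu+\delta N)\le e^{-2\delta^2N},\qquad \Pr(X\le\nu-\delta N)\le e^{-2\delta^2N}, \tag{3}$$
and for $0<\delta\le1$,
$$\Pr(X\le\nu/2)\le e^{-\nu/8},\qquad \Pr(|X-\nu|\ge\delta\nu)\le2e^{-\delta^2\nu/3}. \tag{4}$$

### A. Tiered Gradient Codes for $n_1\ge2(k-1)$

Put $r=k-1$, so that $n=w+r$ and $w\ge r$.

**Construction 1.** Let $P_1,\dots,P_w$ be the degree-$r$ polynomials of Section III with $N=w$, and let
$$P(z)=(z-1)(z-2)\cdots(z-r)+\frac1k .$$
Take $Q=n$. For $i\in[w]$, define a row and its companion by
$$\mathbf f_i=\big(P_1(i),\dots,P_w(i),\underbrace{P(i),\dots,P(i)}_{r}\big),\qquad \bar{\mathbf f}_i=\mathbf f_i-P(i)\mathbf 1 .$$
For $i\in[r]$, put $\mathbf f_{w+i}=\bar{\mathbf f}_i$ and $\bar{\mathbf f}_{w+i}=\mathbf f_i$. The matrix $F$ has rows $\mathbf f_1,\dots,\mathbf f_n$. Every row of $B_M$ equals $\bar{\mathbf f}_{\min M}$.

**Theorem 2.** Construction 1 is an $(n_1,n_2,k,c)$ tiered gradient code of load at most $\theta$, for every $n_2$ and $c$.

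*Proof.* For $i\in[w]$, the row $\mathbf f_i$ has $r$ zeros among its first $w$ entries, and $\bar{\mathbf f}_i$ is zero in its last $r$ entries. So the load is at most $(n-r)/n=\theta$.

We have $P(i)>0$ for all $i\in[w]$. Hence each row of $F$ differs from its companion by a nonzero multiple of $\mathbf 1$. This proves the span condition for every admissible set that contains a second-tier server. It also covers sets that contain both $i$ and $w+i$ for some $i\in[r]$.

Any other admissible set has the form $(I\setminus J)\cup\{w+i:i\in J\}$, where $I\subseteq[w]$, $|I|=k$ and $J\subseteq I\cap[r]$. The polynomials $P,P_1,\dots,P_w$ are monic of degree $r$, so (1) gives $\sum_{i\in I}\gamma_i\mathbf f_i=\mathbf 1$. Since $P(i)=1/k$ for $i\in J$,
$$\sum_{i\in I\setminus J}\gamma_i\mathbf f_i+\sum_{i\in J}\gamma_i\mathbf f_{w+i}=\Big(1-\frac1k\sum_{i\in J}\gamma_i\Big)\mathbf 1 .$$
The scalar on the right is at least $1/k$, because $|\gamma_i|\le1$ and $|J|\le k-1$. ∎

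Together with Lemma 1, this proves line 1 of Theorem 1.

**Example 1.** For $n_1=5$ and $k=3$,
$$3F=\begin{bmatrix}0&6&0&1&1\\0&0&-3&1&1\\6&0&0&7&7\\-1&5&-1&0&0\\-1&-1&-4&0&0\end{bmatrix}.$$
Rows 1 and 4 are companions, and so are rows 2 and 5. If server 3 finishes first, every late server uses $\bar{\mathbf f}_3=\frac13(-1,-7,-7,0,0)$. Then $\frac37(\mathbf f_3-\bar{\mathbf f}_3)=\mathbf 1$, so one late answer completes the job. The load is $3/5$.

### B. Tiered Gradient Codes for $n_1<2(k-1)$ and $c=1$

In this range we give the first tier more redundancy than it needs on its own. This lets the second tier use less.

**Construction 2.** Let $\rho$ be an integer with $w\le\rho\le w+m$, and put $\sigma=w+m-\rho$. Let $F$ be an $(n,n-\rho+1)$ gradient code with entries in $\{0,1\}$, in which every row has a fraction $p$ of ones. Split each partition into $m$ equal pieces, repeating the columns of $F$ accordingly.

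For $M=\{i\}$, group the pieces not held by server $i$ into $m$ equal blocks. The second tier applies the cyclic $(m,m-\sigma+1)$ gradient code to these blocks. If $\sigma=0$, we take $B_M=0$.

**Theorem 3.** Construction 2 is an $(n_1,n_2,k,1)$ tiered gradient code of load $\max\{p,(1-p)\sigma/m\}$.

*Proof.* A second-tier server holds $\sigma$ blocks, each a fraction $(1-p)/m$ of the data. This gives the load.

An admissible set omits $\rho+\sigma-1$ servers. If it omits at most $\rho-1$ first-tier servers, its rows in $F$ span $\mathbf 1$. Otherwise $\sigma\ge1$, and it omits at most $\sigma-1$ second-tier servers. Its rows in $B_M$ then span the indicator vector of the pieces not held by server $i$. This vector is $\mathbf 1-\mathbf f_i$, and server $i$ belongs to the set. ∎

To find a suitable $F$, we use the following result [11, Cor. 10], in the form of [12, Lemma 2.5]. *If $\ell<Q/2$ and $\emptyset\ne T\subsetneq[Q]$, then at most $\binom{Q-1}{\ell}$ of the $\ell$-subsets of $[Q]$ meet $T$ in an even number of elements.* Equivalently, a uniform $\ell$-subset has odd intersection with $T$ with probability at least $\ell/Q$. For odd $\ell$, this also holds for $T=[Q]$.

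**Lemma 2.** Let $y>0$ and $y+2n^{-1/3}<1/2$. For some $p\in[y,y+2n^{-1/3}]$, there is an $(n,n-\lceil yn\rceil+1)$ gradient code with entries in $\{0,1\}$ and a fraction $p$ of ones in every row.

*Proof.* Let $Q=\lceil4n^{1/3}\rceil\le5n^{1/3}$. Let $\ell$ be the least odd integer with $\ell/Q\ge y+\frac32n^{-1/3}$, and put $p=\ell/Q$. Then $p\le y+2n^{-1/3}<1/2$.

Choose the $n$ row supports independently and uniformly among the $\ell$-subsets of $[Q]$. Fix a nonempty $T\subseteq[Q]$. By (3), the probability that at most $yn$ rows have odd intersection with $T$ is at most $\exp(-\frac92n^{1/3})<2^{-Q}$. So there is a choice in which every nonempty $T$ has odd intersection with at least $\lceil yn\rceil$ rows.

Any $n-\lceil yn\rceil+1$ rows then have rank $Q$ over $\mathbb F_2$. They have an odd $Q\times Q$ minor, so they span $\mathbb R^Q$. ∎

*Proof of line 2 of Theorem 1.* Here $\theta<1/2$ and $\phi(y)=(1-y)(w+m-ny)^+$. The function $my-\phi(y)$ is strictly increasing. It equals $m(2\theta-1)<0$ at $y=\theta$, and it is positive at $y=1/2$ because $w<n/2$. Hence $\theta<\lambda<1/2$ and
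$$m\lambda=(1-\lambda)(w+m-n\lambda). \tag{5}$$
So $\lambda$ is a root of $n_1y^2-(2n_2-k+1)y+(n_2-k+1)$. This quadratic is negative at $y=1$, so $\lambda$ is its smaller root, as stated. The lower bound is Lemma 1.

Put $\rho=\lceil\lambda n\rceil$. Then $\rho\ge w$, and $\rho\le w+m$ by (5). For any $p\ge\lambda$, (5) gives $(1-p)\sigma/m\le\lambda$, so Construction 2 has load $p$. If $\lambda+2n^{-1/3}<1/2$, Lemma 2 supplies $F$ with $\lambda\le p\le\lambda+2n^{-1/3}$. If $t=1/\lambda$ is an integer dividing $n$, take $F$ to be $n/t$ stacked copies of the $t\times t$ identity matrix, which has $p=\lambda$.

Finally, load $1/2$ is always attainable, as in [1]. Apply Construction 2 with $\rho=w$ to the matrix with $\lceil n/2\rceil$ rows $(1,0)$ and $\lfloor n/2\rfloor$ rows $(0,1)$. ∎

**Example 2.** For $n_1=k=6$ and $n_2=8$, we get $\lambda=1/3$. Each third of the data goes to two first-tier servers. When one server finishes, the two late servers each take one of the other two thirds. The load $1/3$ is optimal.

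### C. Tiered Gradient Codes for $n_1=k$ and $n_2-n_1=1$

*Proof of line 3 of Theorem 1.* The cyclic $(k+1,k)$ gradient code has load $2/(k+1)$. Suppose some tiered code has load $L<2/(k+1)$. Write $\mathbf b_i$ for the single row of $B_{\{i\}}$.

For each $i$, the rows $\mathbf f_1,\dots,\mathbf f_k,\mathbf b_i$ have fewer than $2Q$ nonzero entries in total. So some column $x_i$ has at most one nonzero entry among them. No column of $F$ is zero, so this entry exists and lies in some $\mathbf f_j$. If $j\ne i$, the admissible set omitting server $j$ fails. Hence $\mathbf f_i$ is the only row of $F$ that is nonzero at $x_i$, and $\mathbf b_i(x_i)=0$.

Fix $i$. For each $j\ne i$, the span condition gives
$$\mathbf 1=\beta\,\mathbf b_i+\sum_{l\ne j}a_l\mathbf f_l .$$
Reading column $x_j$ shows that $\beta\ne0$ and $\mathbf b_i(x_j)\ne0$. Since $\mathbf 1$ is in the row space of $F$, we can write $\mathbf b_i=\sum_l\beta_l\mathbf f_l$. Reading the columns $x_1,\dots,x_k$ gives $\beta_i=0$ and $\beta_j\ne0$ for all $j\ne i$. Therefore $\mathbf b_i$ is nonzero in every column where exactly one of the rows $\mathbf f_j$, $j\ne i$, is nonzero.

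Let $\alpha_1,\alpha_2,\alpha_3$ be the fractions of columns of $F$ with one, two, and at least three nonzero entries. A column of the first kind is held by at least $k-1$ of $\mathbf b_1,\dots,\mathbf b_k$. A column of the second kind is held by at least two of them. Counting nonzero entries in $F$, and then in $\mathbf b_1,\dots,\mathbf b_k$, gives
$$kL\ge\alpha_1+2\alpha_2+3\alpha_3,\qquad kL\ge(k-1)\alpha_1+2\alpha_2 .$$
Add $k-1$ times the first inequality to twice the second. Since $k\ge3$,
$$k(k+1)L\ge3(k-1)(\alpha_1+\alpha_3)+(2k+2)\alpha_2\ge2k,$$
a contradiction. ∎

**Remark 1.** For these parameters and even $k$, line 1 of [1, Theorem 1] states the load $2(k-1)/k^2$. This is less than $2/(k+1)$, so it is not attainable for $k\ge4$. The case $k=2$ is correct and agrees with our line 1.

## VI. Tiered Gradient Codes for $c>1$

In this section $n_1<2(k-1)$, so $\theta<1/2$, $n\ge3$ and $k>n/2>w$. The arguments do not exclude $c=1$. We first reduce the design of a code to a matching condition, and then prove lines 4 and 5.

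A *pattern* on $q$ types consists of sets $N_x\subseteq[n]$ for $x\in[q]$, and sets $Y_{M,j}\subseteq[q]$ for all $M$ and $j\in[m]$. Given $M$, first-tier server $i$ is *adjacent* to $x$ if $i\in N_x$, and second-tier server $j$ is adjacent to $x$ if $x\in Y_{M,j}$. A server is adjacent to $T\subseteq[q]$ if it is adjacent to some element of $T$.

**Condition 1.** For every $M$ and every $T\subseteq[q]$, every admissible set contains at least $|T|$ servers adjacent to $T$.

**Lemma 3.** Suppose a pattern on $q\le k$ types satisfies Condition 1. Let $a\ge1$ and $z\ge0$ be integers, and let $R_1,\dots,R_z$ be any $w$-subsets of $[n]$. Then there is a tiered gradient code with $aq+z$ partitions of the following kinds.

- For each $x\in[q]$ there are $a$ partitions of type $x$, held only by servers adjacent to $x$.
- There are $z$ extra partitions. Within the first tier, the $t$-th is held only by servers in $R_t$.

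*Proof.* Form an $n\times k$ matrix $G$ and, for each $M$, an $m\times k$ matrix $G_M$, with rows indexed by servers. An entry in a column $x\le q$ is zero if its server is not adjacent to $x$. All other entries are distinct indeterminates.

Consider an admissible set. By Hall's theorem, the columns $1,\dots,q$ can be matched to distinct adjacent servers in it. Match the remaining $k-q$ columns to the remaining servers arbitrarily. This shows that the corresponding $k\times k$ determinant is a nonzero polynomial. There are finitely many such determinants, so we can substitute real values that make all of them nonzero.

Assign a nonzero vector $u\in\mathbb R^k$ to each partition. For type $x$, take the $x$-th unit vector. For the $t$-th extra partition, take a vector annihilated by the $k-1$ rows of $G$ outside $R_t$. Choose a row vector $\psi$ with $\psi u\ne0$ for all these vectors, and rescale them so that $\psi u=1$.

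Let $V$ have these vectors as columns, and put $F=GV$ and $B_M=G_MV$. The supports are as claimed. The rows of $G$ and $G_M$ in an admissible set form a basis of $\mathbb R^k$, so they span $\psi$. The corresponding rows of $F$ and $B_M$ therefore span $\psi V=\mathbf 1$. ∎

### A. Codes of Load Exactly $\theta$

Assume the hypotheses of line 4. They imply $c\ge32\theta^{-2}$ and $n\ge6400$. Put
$$h=\lceil24\theta^{-2}\ln n\rceil,\qquad q=\lceil3h/\theta\rceil .$$
Then
$$3h\le\theta q\le4h,\qquad q\le100\theta^{-3}\ln n\le w/4<k/4. \tag{6}$$

**Construction 3.** Choose $w$-subsets $N_1,\dots,N_q$ of $[n]$ and $h$-subsets $Y_1,\dots,Y_m$ of $[q]$, all independently and uniformly. Put
$$U_M=\{x\in[q]:|N_x\cap M|\le\theta c/2\},\qquad Y_{M,j}=U_M\cup Y_j .$$
Thus the types that $M$ covers poorly go to the whole second tier. Let $d_i$ be the number of types $x$ with $i\in N_x$.

Say that first-tier server $i$ *misses* $T\subseteq[q]$ if $i\notin\bigcup_{x\in T}N_x$, and that second-tier server $j$ misses $T$ if $Y_j\cap T=\emptyset$.

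**Lemma 4.** With positive probability, all of the following hold.

- (a) $|d_i-\theta q|\le\theta h$ for all $i\in[n]$.
- (b) $|N_x\cup N_y|\ge w+q$ for all $x\ne y$.
- (c) $|U_M|\le h$ for all $M$.
- (d) Every $T$ with $|T|>\theta c/2$ is missed by fewer than $k/2$ servers.

*Proof.* We show that each property fails with probability less than $1/4$.

(a) Each $d_i$ is binomial with mean $\theta q$. Apply (4) with $\delta=h/q\ge\theta/4$. The failure probability is at most $2ne^{-\theta^2h/12}\le2/n$.

(b) The variable $|N_y\setminus N_x|$ is hypergeometric with mean $(1-\theta)w\ge w/2\ge2q$. By (4), the failure probability is at most $q^2e^{-w/16}$. Since $w\ge400\ln n$, this is at most $n^{-23}$.

(c) For fixed $M$, the events $x\in U_M$ are independent. By (4), each has probability at most $e^{-\theta c/8}$. The failure probability is therefore at most
$$n^c\binom qhe^{-\theta ch/8}\le\exp\Big(c\ln n+h\ln\frac{4e}\theta-\frac{\theta ch}8\Big).$$
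Here $\ln n\le\theta^2h/24\le\theta h/48$, and $\ln(4e/\theta)\le2/\theta\le\theta c/16$. So the bound is at most $e^{-\theta ch/24}<1/4$.

(d) If $c\ge200\theta^{-4}\ln n$, then $\theta c/2\ge q$ and there is no such $T$. Otherwise $c\ge32\theta^{-2}\ln(en_2/k)$. Put $s=\lceil k/2\rceil\ge q$. Fix $T$ and a set of $s$ servers, of which $s_1$ are in the first tier. They all miss $T$ with probability at most
$$(1-\theta)^{s_1|T|}(1-h/q)^{(s-s_1)|T|}\le e^{-\theta s|T|/4}\le e^{-\theta^2cs/8}\le(en_2/k)^{-4s}.$$
There are at most $2^q\binom{n_2}s\le(4en_2/k)^s$ choices of $T$ and the servers. So the failure probability is at most $(4/e^3)^s<1/4$. ∎

*Proof of line 4 of Theorem 1.* Fix a pattern with properties (a)–(d). We check Condition 1 for a nonempty $T$ and an admissible set $K$.

- Suppose $T\subseteq U_M$. The whole second tier is adjacent to $T$. So are at least $w+|T|-1$ first-tier servers, by (b) when $|T|\ge2$. Since $K$ omits only $w+m-1$ servers, at least $|T|$ adjacent servers remain.
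- Suppose $T\not\subseteq U_M$ and $|T|\le\theta c/2$. Any $x\in T\setminus U_M$ is adjacent to more than $\theta c/2$ servers of $M\subseteq K$.
- Suppose $|T|>\theta c/2$. By (d), more than $k/2\ge q$ servers of $K$ are adjacent to $T$.

We now use the extra partitions of Lemma 3 to balance the first tier exactly. Take $a=n$ and $z=nh$, so that $Q=n(q+h)$. Define the integers
$$r_i=w(q+h)-nd_i=n(\theta q+\theta h-d_i).$$
By (a), $0\le r_i\le2\theta nh\le z$. Since $\sum_id_i=wq$, we have $\sum_ir_i=wz$.

Write a list with $r_1$ copies of server 1, then $r_2$ copies of server 2, and so on. Deal this list cyclically into $R_1,\dots,R_z$. Each $R_t$ receives $w$ servers, and they are distinct because $r_i\le z$.

In the code of Lemma 3, first-tier server $i$ holds at most $nd_i+r_i=\theta Q$ partitions. By (c) and (6), a second-tier server holds at most $2hn+z=3hn\le\theta Q$ partitions. Hence $L^*\le\theta$, and Lemma 1 gives equality. ∎

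**Remark 2.** If $\theta$ is bounded away from zero and $n_2/k$ is bounded, a constant $c$ gives $L^*=\theta$ for all large $n_1$. For large $n_1$, lines 1 and 4 also cover every pair $(k,c)$ with $\theta\ge n_1^{-1/5}$ and $c\ge200n_1^{4/5}\ln n_1$. So for all but $O(n_1^{9/5}\ln n_1)$ of the $\binom{n_1}2$ pairs $(k,c)$, we have $L^*=\theta$ for every $n_2$.

### B. Codes for $n_2-k+1\le n_1\lambda(2-\lambda)$

Since $\lambda\ge\theta$, this range includes all $m\le\theta(1-\theta)n$. Fix $0<\epsilon<1/4$, and let $n$ be large in terms of $\epsilon$ alone. By Lemma 1, line 2 and monotonicity in $c$, we have $\lambda\le L^*\le1/2$.

**Construction 4.** Put
$$\rho=\lceil(\lambda+\epsilon)n\rceil,\qquad p=\rho/n,\qquad q=\lceil\sqrt n\rceil\le k,\qquad \sigma=(w+m-\rho)^+\le m .$$
Choose $\rho$-subsets $N_1,\dots,N_q$ of $[n]$ independently and uniformly, and let $Z_M=\{x:N_x\cap M=\emptyset\}$. List each element of $Z_M$ consecutively $\sigma$ times, and deal the list cyclically into $Y_{M,1},\dots,Y_{M,m}$.

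*Proof of line 5 of Theorem 1.* With probability tending to one, the following hold.

- (i) Each first-tier server is adjacent to at most $(p+\epsilon)q$ types.
- (ii) $|N_x\cup N_y|\ge(p(2-p)-\epsilon/2)n$ for all $x\ne y$.
- (iii) $|Z_M|\le(\pi_c(p)+2\epsilon)q$ for all $M$.

Indeed, by (3), properties (i) and (ii) fail with probabilities at most $ne^{-2\epsilon^2q}$ and $q^2e^{-\epsilon^2n/2}$. For (iii), let $c_0=\min\{c,\lceil\epsilon^{-2}\rceil\}$. Except with probability at most $n^{c_0}e^{-2\epsilon^2q}$, every $c_0$-subset of $[n]$ is disjoint from at most $(\pi_{c_0}(p)+\epsilon)q$ of the sets $N_x$. This gives (iii) if $c_0=c$. If $c_0<c$, apply it to a $c_0$-subset of $M$ and use $\pi_{c_0}(p)\le(1-\epsilon)^{c_0}\le\epsilon$.

Fix a pattern satisfying (i)–(iii). Each type is adjacent either to a server of $M$ or to at least $\rho+\sigma\ge w+m$ servers. So Condition 1 holds for $|T|=1$. Next, $p(2-p)\ge\lambda(2-\lambda)+3\epsilon/4$, and by hypothesis $w+m\le n\lambda(2-\lambda)$. Hence (ii) gives
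$$|N_x\cup N_y|\ge w+m+\epsilon n/4\ge w+m+q .$$
So Condition 1 also holds for $|T|\ge2$.

Apply Lemma 3 with $a=1$ and $z=0$. The first-tier load is at most $p+\epsilon$. The second-tier load is at most
$$\frac{\sigma|Z_M|}{mq}+\frac1q\le\frac{\phi(p)}m+2\epsilon+\frac1q\le\lambda+2\epsilon+\frac1q,$$
because $\phi(p)\le\phi(\lambda)\le m\lambda$. Thus $\lambda\le L^*\le\lambda+3\epsilon$ for large $n$. ∎

## VII. Numerical Evaluations

Table I compares the loads given by the respective formulas. In the first four rows our load is optimal, by line 1. The fifth row uses Construction 2 with four stacked $3\times3$ identity matrices, so that $p=1/3$ and $\rho=4$. The last row gives the limits from line 2.

**Table I.** Computation per server.

| $(n_1,n_2,k,c)$ | One tier [2] | Tiered [1] | This paper | Lower bound $\lambda$ |
|---|---|---|---|---|
| $(5,12,3,1)$ | $5/6$ | $7/9$ | $3/5$ | $3/5$ |
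| $(9,12,4,2)$ | $3/4$ | $7/10$ | $2/3$ | $2/3$ |
| $(12,60,5,1)$ | $14/15$ | $45/49$ | $2/3$ | $2/3$ |
| $(9,60,5,2)$ | $14/15$ | $45/49$ | $5/9$ | $5/9$ |
| $(12,23,12,1)$ | $12/23$ | $1/2$ | $16/33$ | $\approx0.397$ |
| $(k,2k,k,1)$, $k\to\infty$ | $1/2$ | $1/2$ | $\frac{3-\sqrt5}2\approx0.382$ | $\frac{3-\sqrt5}2$ |

## VIII. Conclusions

For $n_1\ge2(k-1)$, any number of delayed servers can be added without increasing the task size, and an explicit code achieves this. For $c=1$, the optimal task size of linear tiered codes is now known for all parameters up to an additive $2n_1^{-1/3}$. Two questions remain open for $n_1<2(k-1)$. One is the exact finite value for $c=1$, where line 3 shows that the bound $\lambda$ is not always attained. The other is the optimum for $c\ge2$ outside the ranges of lines 4 and 5.
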